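\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\VM}{V_{\mathrm{M}}}
\newcommand{\VF}{V_{\mathrm{F}}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf On the number of parents needed to merge\\ convex control-Lyapunov functions of linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A constraint-shaped ``father'' control Lyapunov function and a Riccati-optimal ``mother'' can be merged if they share a control, and this may fail as soon as the system has three states. We ask how many parents a merging needs if further convex, even, homogeneous functions may contribute to the gradient of the newborn. We consider controllable linear systems with unconstrained input, and fathers that are even, homogeneous, smooth and strongly convex. We show that $2\nu$ parents always suffice, where $\nu$ is the controllability index, with no compatibility assumption on father and mother. For single-input systems of order $n\geq2$, the bound improves to $2n-2$. For every such system and every father, at least $n$ parents are necessary once the bandwidth of the mother is high enough, however the parents are chosen and combined. For these high-gain mothers, $n+1$ parents suffice, and the minimum is exactly $n$ if the father is quadratic.
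\end{abstract}

\section{Introduction}
In constrained control, the Lyapunov function that certifies a large safe region and the one that gives good performance near the origin are seldom alike. Merging \cite{AP10,GBC14} reconciles them through a single control Lyapunov function (CLF) whose gradient is a non-negative combination of the gradients of a constraint-shaped father and of an optimal mother. This works when, at every state, one input makes both parents decrease. For convex CLFs of planar linear systems such an input always exists, but in higher dimension it may not \cite{GBC14}. Blanchini, Fabiani and Grammatico \cite{BFG18} get around the difficulty by tailoring the father to the mother. They cut the constraint set with a level set of the Riccati function, small enough for a partial control-sharing condition to hold, and thereby may give up part of the safe region.

In this paper, we keep father and mother as they are and allow additional parents. We ask whether a bounded number of parents is always enough, and how many are needed.

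\subsection{Why more than two parents?}
The newborn of \cite{BFG18} is already assembled from several convex homogeneous functions: the Riccati function and one squared linear form per constraint. The number of parents is the number of functions to be evaluated on-line, so it is a first measure of the complexity of a merging.

The merging results known to us beyond the plane are conditional. Those of \cite{AP10,GBC14,BFG18} require a form of control-sharing; see also \cite{WK26} for functions of one CLF and one barrier function. The idea of inserting an intermediate quadratic function, between a local gain and a global CLF, appears in \cite[Th.~3]{BSA14}, subject to the feasibility of some matrix inequalities. Backstepping \cite{EPK00}, \cite[Th.~4]{BSA14} and forwarding \cite{BAPH13} can assign the local behaviour of a global CLF, but they do not assign its outer level sets. Our constructions borrow the state reductions of these two techniques.

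Invariant sets can also be combined without control-sharing, through convex hulls and interpolation \cite{HL03,NGOH13}. There, an optimization problem is solved to decompose the state, and the parents are evaluated at the pieces. The resulting functions are in general not of gradient type, and our lower bounds do not concern them.

\subsection{Contribution}
We formalize the problem for controllable linear systems with unconstrained input, convex even homogeneous parents, and a smooth strongly convex father and mother (\S\ref{sec:prel}). Counting father and mother among the parents, we obtain the following results.
\begin{itemize}
\item For every single-input system of order $n\geq 2$ and every father, all Riccati mothers of high enough bandwidth require at least $n$ parents (\S\ref{sec:lower}). The additional parents need not be quadratic or be CLFs, and the newborn need not be convex. A second, explicit bound shows that a bandwidth ratio of four can already force linear growth in $n$.
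\item Every father can be merged with every mother by means of at most $2\nu$ parents, where $\nu$ is the controllability index, and at most $2n-2$ in the single-input case with $n \geq 2$ (\S\ref{sec:upper}). The newborn is convex, equals the mother near the origin and keeps the whole safe region of the father.
\item For the high-gain mothers of the first item, the minimum is $n$ or $n+1$, and it is $n$ if the father is quadratic (\S\ref{sec:fast}).
\end{itemize}
Hence, for every single-input system of order $n\geq2$, the worst-case number of parents lies between $n$ and $2n-2$. The two bounds meet at $n=2$, which is the known planar case. We do not determine the exact worst case for $n\geq3$.

\section{Problem formulation and preliminaries}\label{sec:prel}
\subsubsection*{Notation}
$|\cdot|$ is the Euclidean norm and $e_i$ is the $i$-th unit vector. Gradients are row vectors, and $\partial_i$, $\partial_y$ denote partial derivatives with respect to the $i$-th variable and to a block $y$ of variables. Smooth means $C^\infty$. In estimates, $c$ and $C$ are positive constants that may change from line to line. We set $D_\eps\coloneqq\mathrm{diag}(1,\eps,\dots,\eps^{n-1})$.

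\subsection{An illustrative example}
\begin{example}\label{ex}
Consider the triple integrator $\dot x_1=x_2$, $\dot x_2=x_3$, $\dot x_3=u$. For the weights $Q=\mathrm{diag}(1,3,3)$ and $R=1$, the Riccati equation is solved by
\[
P=\begin{bmatrix}3&3&1\\3&8&3\\1&3&3\end{bmatrix},
\]
and the optimal poles are all at $-1$. Suppose that the safe region is a level set of the father $\VF(x)=x^\top Px$. As the mother we take $\VM(x)=\VF(D_{1/4}x)$, the Riccati function of a regulator with all poles at $-4$. At $x=(1,1,-2)$,
\[
\dot V_{\mathrm F}=-4(u+3),\qquad \dot V_{\mathrm M}=\tfrac1{64}(168+11u).
\]
The father needs $u>-3$ and the mother needs $u<-168/11$, so they do not share a control. In \S\ref{sec:fast} we merge them with the help of one more parent.
\hfill$\square$
\end{example}
\smallskip

Throughout the paper, we consider the system
\begin{equation}\label{eq:sys}
\dot x=Ax+Bu,\qquad x\in\R^n,\ u\in\R^m .
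\end{equation}

\subsection{Control-sharing: Background}
\begin{definition}[Parent]
A \emph{parent} is a convex $C^1$ function $V:\R^n\to\R_{\geq0}$, not identically zero, such that $V(\lambda x)=\lambda^2V(x)$ for all $\lambda\in\R$. It is \emph{regular} if, away from the origin, it is smooth with positive definite Hessian.
\hfill$\square$
\end{definition}
\smallskip

The square root of a parent is a seminorm, and regular parents are positive definite. The constraint functions $|f_i^\top x|^2$ of \cite{BFG18} are parents. Its Riccati function $x^\top Px$ and its smoothed father $((x^\top Px)^p+\sum_i|f_i^\top x|^{2p})^{1/p}$ are regular parents.

\smallskip
\begin{definition}[CLF and control-sharing \textup{\cite{Art83,GBC14}}]
A positive definite, radially unbounded $C^1$ function $V$ is a \emph{CLF} for \eqref{eq:sys} if
\begin{equation}\label{eq:clf}
x\neq0,\ \ \nabla V(x)B=0\ \Longrightarrow\ \nabla V(x)Ax<0 .
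\end{equation}
Two CLFs \emph{share a control} if, for each $x\neq0$, some $u$ makes both derivatives along $Ax+Bu$ negative. A \emph{feedback for} $V$ is a map $L$, smooth away from the origin, with $L(\lambda x)=\lambda L(x)$ for all $\lambda\in\R$ and $\nabla V(x)(Ax+BL(x))<0$ for all $x\neq0$.
\hfill$\square$
\end{definition}
\smallskip

We collect some standard facts; compare \cite{GBC14,BM99}.

\smallskip
\begin{lemma}\label{lem:basic}
Let the parents $V$ and $V'$ be CLFs.
\begin{enumerate}
\item[i)] They share a control if and only if $(1-t)V+tV'$ satisfies \eqref{eq:clf} for all $t\in[0,1]$.
\item[ii)] In that case they have a common feedback. It is also a feedback for all parents that are close enough to $V$ or to $V'$, in value and gradient, on the unit sphere.
\item[iii)] In the same sense, $V$ is a limit of regular parents.\hfill$\square$
\end{enumerate}
\end{lemma}
\smallskip

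\begin{proof}
i) By the theorem of the alternative, the inequalities $a_i+b_iu<0$, $i=1,2$, have no solution if and only if some convex combination $(a,b)$ of the pairs $(a_i,b_i)$ has $b=0$ and $a\geq0$.

ii) The inputs that are good for both functions at $x$ form a convex set, and each of them remains good near $x$. A partition of unity gives a smooth selection $L_0$ on the unit sphere. Then $(L_0(x)-L_0(-x))/2$ is an odd selection, which we extend by homogeneity. The second claim follows by compactness.

iii) The norm $\sqrt V$ is a limit of polyhedral norms $\|Fx\|_\infty$. Hence $V$ is a pointwise limit of regular parents $\|Fx\|_{2p}^2+\eta|x|^2$, with $p$ an integer and $\eta>0$. For differentiable convex functions, pointwise convergence implies locally uniform convergence of values and gradients \cite[Th.~10.8, Th.~25.7]{Roc70}.
\end{proof}

\subsection{Problem formulation: The number of parents}
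\begin{assumption}\label{ass}
The pair $(A,B)$ is controllable. The mother $\VM$ and the father $\VF$ are regular parents and CLFs.
\hfill$\square$
\end{assumption}
\smallskip

This assumption stands in the rest of the paper. The controllability index $\nu$ is the least $j$ such that $[B,AB,\dots,A^{j-1}B]$ has rank $n$. We think of $\{\VF\leq1\}$ as the safe region. Any Riccati function with positive definite weights is an admissible mother. The next definition extends gradient-type merging \cite[Def.~3]{GBC14} to several parents.

\smallskip
\begin{definition}[Merging with $k$ parents]\label{def:merge}
Let $V_1,\dots,V_k$, $k\geq2$, be parents with $V_1=\VM$ and $V_k=\VF$. A CLF $W$ is a \emph{merging} with these parents if
\begin{equation}\label{eq:grad}
\nabla W(x)=\textstyle\sum_{j=1}^k\gamma_j(x)\nabla V_j(x)
\end{equation}
for some continuous $\gamma_j\geq0$, if $W=\VM$ near the origin, and if $W=a\VF-b$ on $\{\VF\geq1\}$ for some $a>0$, $b\in\R$. We denote by $\kappa(\VM,\VF)$ the least $k$ for which such parents and such a $W$ exist.
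\hfill$\square$
\end{definition}
\smallskip

By \eqref{eq:grad}, $W$ is non-decreasing along rays, so the safe region is one of its sublevel sets. A partition of unity gives a continuous control law that makes $W$ decrease and that agrees near the origin with any given feedback for the mother, such as the optimal one.

The simplest way to obtain a merging is to repeat the two-parent operation of \cite{AP10,GBC14}. We call $V_1,\dots,V_k$ a \emph{chain} if these parents are CLFs and consecutive ones share a control. We fix a smooth convex function $\varphi:\R\to\R$ with $\varphi(t)=0$ for $t\leq-1$ and $\varphi(t)=t$ for $t\geq1$. Then $0\leq\varphi'\leq1$ and $\varphi(t)\geq\max\{0,t\}$, and smoothness gives $\varphi(0)>0$.

\smallskip
\begin{proposition}\label{prop:chain}
If there is a chain of $k$ functions from $\VM$ to $\VF$, then there is a merging with $k$ parents that is convex and smooth away from the origin.
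\hfill$\square$
\end{proposition}
\smallskip

\begin{proof}
By Lemma~\ref{lem:basic}, we may assume that all members are regular. Set $W_1\coloneqq V_1$ and
\[
W_{j+1}\coloneqq W_j+\varphi(a_{j+1}V_{j+1}-b_{j+1}-W_j).
\]
Suppose that $W_j$ is a convex CLF, equal to $a_jV_j-b_j$, $a_j>0$, outside a closed ball $\mathcal B$ around the origin. Choose $a_{j+1}$ such that $a_{j+1}V_{j+1}\geq2a_jV_j$, and then $b_{j+1}\geq1+\max_{\mathcal B}a_{j+1}V_{j+1}$.

The map $(p,q)\mapsto p+\varphi(q-p)$ is convex and non-decreasing in each argument. Hence $W_{j+1}\geq W_j$ is convex, and its gradient has the form \eqref{eq:grad}. On $\mathcal B$ it has the same value and gradient as $W_j$. Outside $\mathcal B$,
\[
\nabla W_{j+1}=(1-\varphi')a_j\nabla V_j+\varphi'a_{j+1}\nabla V_{j+1},
\]
so \eqref{eq:clf} holds by Lemma~\ref{lem:basic}. For large $|x|$, the argument of $\varphi$ exceeds $1$ and $W_{j+1}=a_{j+1}V_{j+1}-b_{j+1}$. This completes the induction. Finally, take $W(x)\coloneqq r^{-2}W_k(rx)$ with $r$ large.
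\end{proof}
\smallskip

Definition~\ref{def:merge} allows much more than chains: all parents may be active at once, with arbitrary state-dependent weights. The lower bounds below hold in this generality.

\section{Bounds on the number of parents}

\subsection{Single-input systems: Lower bounds}\label{sec:lower}
Let $m=1$ and $n\geq2$. We put \eqref{eq:sys} in the companion form $\dot x_i=x_{i+1}$ for $i<n$, $\dot x_n=a^\top x+u$. Given $Q\succ0$ and $\eps\in(0,1]$, the \emph{mother of bandwidth} $1/\eps$ is the optimal cost-to-go $V^\eps$ of
\[
J_\eps\coloneqq\frac1\eps\int_0^\infty\big(x^\top D_\eps QD_\eps x+\eps^{2n}u^2\big)\,dt .
\]
Condition \eqref{eq:clf}, control-sharing and $\kappa$ are not affected by a preliminary linear feedback. So, once $V^\eps$ is defined, we may work with the $n$-fold integrator
\begin{equation}\label{eq:int}
\dot x=(x_2,\dots,x_n,u).
\end{equation}

In the variables $D_\eps x$, $\eps^nu$ and $t/\eps$, the optimal control problem has weights $Q$ and $1$, and its state matrix is in companion form with last row $(\eps^{n}a_1,\dots,\eps a_n)$. Its Riccati function $T^\eps$ is defined and continuous for $\eps\in[0,1]$. Therefore
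\begin{equation}\label{eq:mother}
V^\eps(x)=T^\eps(D_\eps x),
\end{equation}
where $\mathcal T\coloneqq\{T^\eps\mid0\leq\eps\leq1\}$ is a compact set of quadratic CLFs for \eqref{eq:int}.

Our first lemma shows that a single ray can rule out every merging with given parents.

\smallskip
\begin{lemma}\label{lem:ray}
Suppose that a merging with parents $V_1,\dots,V_k$ exists for \eqref{eq:int}. If $\partial_n\VM(x)\,\partial_n\VF(x)<0$, then for every $u\in\R$ some parent has $\nabla V_j(x)\dot x<0$.
\hfill$\square$
\end{lemma}
\smallskip

\begin{proof}
Let $W$ be the merging. The continuous function $r\mapsto\partial_nW(rx)$ has opposite signs for small and for large $r>0$, so it vanishes at some $r>0$. For this $r$ and any $u$, \eqref{eq:clf} and \eqref{eq:grad} give
$0>\nabla W(rx)\dot x=r\sum_j\gamma_j(rx)\nabla V_j(x)\dot x$.
\end{proof}
\smallskip

Let $v(\omega)\coloneqq(1,\omega,\dots,\omega^{n-1})$. To a quadratic form $T$ we associate the polynomial $p_T(\omega)\coloneqq\partial_nT(v(\omega))$.

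\smallskip
\begin{lemma}\label{lem:sign}
If $T$ is a quadratic CLF for \eqref{eq:int}, then $p_T(\omega)>0$ for all $\omega\geq0$. In particular, $\partial_nT(e_1)>0$.
\hfill$\square$
\end{lemma}
\smallskip

\begin{proof}
At $x=v(\omega)$ with $u=\omega^n$, we have $\dot x=\omega x$ and $\dot T=2\omega T\geq0$. Hence $p_T(\omega)\neq0$ by \eqref{eq:clf}. The leading coefficient of $p_T$ is $2T(e_n)>0$.
\end{proof}
\smallskip

\begin{theorem}\label{th:lower}
Let $m=1$ and $n\geq2$. For every father $\VF$ and every $Q\succ0$, there is $\eps_0>0$ such that
\[
\kappa(V^\eps,\VF)\geq n\quad\text{for all }\eps\in(0,\eps_0].
\]
\hfill$\square$
\end{theorem}
\smallskip

\begin{proof}
We exhibit $n-1$ test states such that the father decreases at none of them, and any other parent at no more than one.

\emph{Test states.} For $\omega>0$ and $l\in\{1,\dots,n-1\}$, let
\[
x^l(\omega)\coloneqq(1,\omega,\dots,\omega^{l-1},-\omega^{l},\dots,-\omega^{n-1}).
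\]
At $x=x^l(\omega)$ with $u=-\omega^n$, we have
\begin{equation}\label{eq:test}
\dot x=\omega\,(x-2\omega^{l-1}e_l).
\end{equation}
Write a parent as $V=N^2$, with $N$ a seminorm, and set $\beta_j\coloneqq\omega^{j-1}N(e_j)$. We say that the index $i$ is \emph{dominant} for $V$ at $\omega$ if $\sum_{j\neq i}\beta_j\leq\beta_i/3$. Suppose that some $i\neq l$ is dominant. The triangle inequality gives $N(x)\geq\frac23\beta_i>0$, while $\beta_l\leq\frac13\beta_i$. Since $\nabla N(x)x=N(x)$ and $|\nabla N(x)e_l|\leq N(e_l)$, \eqref{eq:test} yields
\begin{equation}\label{eq:nondec}
\dot N\geq\omega\,(N(x)-2\beta_l)\geq0 .
\end{equation}

\emph{Range of frequencies.} As $\omega\to\infty$, $x^l(\omega)/\omega^{n-1}$ tends to $-e_n$, and $\partial_n\VF(-e_n)=-2\VF(e_n)<0$. So there is $\omega_{\mathrm F}>0$ such that, for all $\omega\geq\omega_{\mathrm F}$ and all $l$, the index $n$ is dominant for $\VF$ and $\partial_n\VF(x^l(\omega))<0$.

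As $\omega\to0$, $x^l(\omega)$ tends to $e_1$. By Lemma~\ref{lem:sign} and compactness, there is $\omega_{\mathrm M}>0$ such that $\partial_nT(x^l(\omega))>0$ for all $\omega\leq\omega_{\mathrm M}$, all $l$ and all $T\in\mathcal T$. Since $D_\eps x^l(\omega)=x^l(\eps\omega)$, \eqref{eq:mother} gives
\begin{equation}\label{eq:opp}
\partial_nV^\eps(x^l(\omega))>0>\partial_n\VF(x^l(\omega))
\end{equation}
for $\omega_{\mathrm F}\leq\omega\leq\omega_{\mathrm M}/\eps$. We choose $\eps_0\leq1$ such that $\omega_{\mathrm M}/\eps_0\geq49^{n^2}\omega_{\mathrm F}$.

\emph{Choice of the frequency.} Suppose that, for some $\eps\leq\eps_0$, there is a merging with at most $n-1$ parents. For each of the at most $n-2$ parents other than the father, let $i(\omega)$ be the largest index that maximizes $\beta_j$. This index is non-decreasing in $\omega$, so it changes at most $n-1$ times. As $(n-2)(n-1)<n^2$, there is $q\in\{0,\dots,n^2-1\}$ such that none of these indices changes on $[49^q\omega_{\mathrm F},49^{q+1}\omega_{\mathrm F}]$.

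Take $\omega\coloneqq7\cdot49^q\omega_{\mathrm F}$. For each of these parents, the same index $i$ is a maximizer at $\omega/7$ and at $7\omega$. Hence, at $\omega$, we have $\beta_j\leq7^{-|j-i|}\beta_i$ for all $j$. Since $2\sum_{r\geq1}7^{-r}=1/3$, the index $i$ is dominant.

Some $l\in\{1,\dots,n-1\}$ differs from all these dominant indices, and it differs from that of the father. By \eqref{eq:nondec}, no parent has a negative derivative at $x^l(\omega)$ with $u=-\omega^n$. In view of \eqref{eq:opp}, this contradicts Lemma~\ref{lem:ray}.
\end{proof}
\smallskip

The threshold $\eps_0$ in this proof is very small. At the price of a constant factor, we can give a bound that needs no separation of time scales.

\smallskip
\begin{proposition}\label{prop:explicit}
Let $\VM$ and $\VF$ be quadratic CLFs for \eqref{eq:int}, with polynomials $p_{\mathrm M}$ and $p_{\mathrm F}$. Then, for all $\omega>0$,
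\[
\kappa(\VM,\VF)\geq\frac\omega2\left|\frac{p_{\mathrm F}'(\omega)}{p_{\mathrm F}(\omega)}-\frac{p_{\mathrm M}'(\omega)}{p_{\mathrm M}(\omega)}\right| .
\]
\hfill$\square$
\end{proposition}
\smallskip

\begin{proof}
Fix $\omega$, write $v=v(\omega)$, and let $x(\sigma)\coloneqq\omega v'(\omega)-\sigma v$ for $\sigma\in\R$. With $u=(n-\sigma)\omega^n$, we have $\dot x=\omega(x+v)$. If a parent $N^2$ has a negative derivative there, then $N(x)+\nabla N(x)v<0$, hence $N(x(\sigma))<N(v)$. For two such values $\sigma_1$ and $\sigma_2$,
\[
|\sigma_1-\sigma_2|\,N(v)\leq N(x(\sigma_1))+N(x(\sigma_2))<2N(v).
\]
So each parent decreases on a set of values of $\sigma$ of diameter at most $2$.

For a quadratic form $T$, we have $\partial_nT(x(\sigma))=\omega p_T'(\omega)-\sigma p_T(\omega)$. By Lemma~\ref{lem:sign}, the hypothesis of Lemma~\ref{lem:ray} holds for all $\sigma$ strictly between $\omega p_{\mathrm M}'/p_{\mathrm M}$ and $\omega p_{\mathrm F}'/p_{\mathrm F}$. For a merging with $k$ parents, the $k$ sets above must cover this interval, whose length is therefore at most $2k$.
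\end{proof}
\smallskip

\begin{remark}
Let $z=(x_1,\dots,x_{n-1})$, let the gain $K$ place all poles of the $(n-1)$-fold integrator at $-1$, and let $z^\top P_0z$ be a strict Lyapunov function of that closed loop. Then $\VF(x)=z^\top P_0z+(x_n-Kz)^2$ and $\VM(x)=\VF(D_{1/4}x)$ are CLFs for \eqref{eq:int}. Their polynomials are multiples of $(1+\omega)^{n-1}$ and $(4+\omega)^{n-1}$. Taking $\omega=2$ gives $\kappa\geq(n-1)/6$, although the mother is only four times faster than the father.
\hfill$\square$
\end{remark}

\subsection{General systems: An upper bound}\label{sec:upper}
Now let $m$ be arbitrary. If $\nu\geq2$, we choose coordinates $x=(z,y)$ in which the image of $B$ is $\{z=0\}$. Then
\begin{equation}\label{eq:red}
\dot z=g(z,y)\coloneqq A_1z+B_1y .
\end{equation}
We regard \eqref{eq:red} as a \emph{reduced system} with input $y$. It is controllable with index $\nu-1$. Condition \eqref{eq:clf} becomes
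\begin{equation}\label{eq:clf2}
x\neq0,\ \ \partial_yV(x)=0\ \Longrightarrow\ \partial_zV(x)\,g(x)<0 .
\end{equation}

We say that a positive definite parent $V$ has \emph{valley} $L$ if, for every $z$, $L(z)$ is the unique minimizer of $V(z,\cdot)$. A regular $V$ has a valley, which is odd, homogeneous and, by the implicit function theorem, smooth for $z\neq0$. The function
\[
V^\flat(z)\coloneqq\min_yV(z,y)
\]
is then regular, since its Hessian is a Schur complement of that of $V$, and $\nabla V^\flat(z)=\partial_zV(z,L(z))$. So the valley of a regular CLF $V$ is a feedback for $V^\flat$ in \eqref{eq:red}.

The next lemma moves the valley at the cost of one parent. The backstepping term $|y-L(z)|^2$ is the natural candidate for the function $H$ below, but it is in general not convex for nonlinear $L$, and we must also secure control-sharing.

\smallskip
\begin{lemma}\label{lem:step}
Let the parent $V$ be a CLF with valley $L'$. Let $S(z)$ be a regular parent, and let $L$ and $L'$ be feedbacks for $S$ in \eqref{eq:red}. Then there is a regular parent $H(z,y)$ such that, for all small $\eta>0$, $S+\eta H$ is a CLF with valley $L$ that shares a control with $V$. If $y$ is scalar and $\delta>0$ is given, we may also require that $H(0,y)=y^2$ and $|\partial_y^2H-2|\leq\delta$.
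\hfill$\square$
\end{lemma}
\smallskip

\begin{proof}
Let $h(z,y)\coloneqq\nabla S(z)g(z,y)$, which is affine in $y$. Fix $c_0>0$ such that $h\leq-c_0|z|^2$ on the graphs of $L$ and $L'$.

\emph{Construction of $H$.} For $z\neq0$ and a constant $\mu\geq0$, let
\[
q(z,y)\coloneqq-2y^\top L(z)+\mu|z|^2\,\varphi\!\left(\frac{h(z,y)}{c_0|z|^2}\right)
\]
and $G\coloneqq|y|^2+q$. The last term of $q$ is non-negative, is convex in $y$ and vanishes on both graphs. Hence $G(z,\cdot)$ is minimized at $L(z)$, and the set
\[
\Omega(z)\coloneqq\{y\mid G(z,y)\leq G(z,L'(z))\}
\]
lies in the ball $|y-L(z)|\leq|L'(z)-L(z)|$. If $y$ is scalar, we take $\mu=0$. Otherwise, we take $\mu$ so large that $\mu\varphi(0)|z|^2>|L'(z)-L(z)|^2$ for all $z\neq0$, which ensures that $h(z,\cdot)<0$ on $\Omega(z)$.

Let $\chi$ be a smooth even function with values in $[0,1]$, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Define
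\[
H(z,y)\coloneqq|y|^2+\chi\!\left(\frac{y}{\rho|z|}\right)q(z,y)+M|z|^2,
\]
where the middle term is $0$ for $z=0$. This function is even, homogeneous of degree two and smooth away from the origin. From $|\partial_yq|\leq C|z|$ and $|q|\leq C|z|(|y|+|z|)$, we get
\[
\partial_y^2H=2I+\chi\,\partial_y^2q+O(1/\rho),
\]
uniformly as $\rho\to\infty$. We fix $\rho$ so large that $\partial_y^2H\succeq I$ and $\Omega(z)\subset\{|y|<\rho|z|\}$. In the scalar case $\partial_y^2q=0$, so we can also obtain $|\partial_y^2H-2|\leq\delta$.

The Hessian of $H-M|z|^2$ is homogeneous of degree zero, hence bounded. By a Schur complement argument, the Hessian of $H$ is positive definite for $M$ large, and $H$ is then a regular parent. On $\{|y|<\rho|z|\}$, the convex functions $H(z,\cdot)$ and $G(z,\cdot)$ differ by a constant. Thus $H$ has valley $L$, and
\begin{equation}\label{eq:omega}
\Omega(z)=\{y\mid H(z,y)\leq H(z,L'(z))\}.
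\end{equation}

\emph{Intermediate valleys.} We claim that, for $x\neq0$ and $\tau\in[0,1]$,
\begin{equation}\label{eq:pareto}
(1-\tau)\partial_yV(x)+\tau\partial_yH(x)=0\ \Longrightarrow\ h(x)<0 .
\end{equation}
The premise says that $y$ minimizes $(1-\tau)V(z,\cdot)+\tau H(z,\cdot)$, so $z\neq0$. If $y$ is scalar, it lies between $L(z)$ and $L'(z)$, and $h<0$ because $h$ is affine in $y$. Otherwise, either $\tau=0$ and $y=L'(z)$, or $\tau>0$ and comparison with $L'(z)$ gives $H(z,y)\leq H(z,L'(z))$. In both cases $y\in\Omega(z)$ by \eqref{eq:omega}, so $h<0$.

\emph{Control-sharing.} The parent $S+\eta H$ is positive definite and has valley $L$. By Lemma~\ref{lem:basic}, it remains to show that, for small $\eta$, all the functions $(1-t)V+t(S+\eta H)$, $t\in[0,1]$, satisfy \eqref{eq:clf2}. Suppose that this fails for $\eta_i\to0$, at parameters $t_i$ and unit vectors $x^{(i)}$. Set
\[
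\tau_i\coloneqq\frac{t_i\eta_i}{1-t_i+t_i\eta_i},
\]
so that $\tau_i(1-t_i)\leq\eta_i$. A limit point $(x,t,\tau)$ of $(x^{(i)},t_i,\tau_i)$ satisfies the premise of \eqref{eq:pareto}, as well as $\tau(1-t)=0$ and
\begin{equation}\label{eq:contra}
(1-t)\,\partial_zV(x)g(x)+t\,h(x)\geq0 .
\end{equation}
By \eqref{eq:pareto}, $h(x)<0$, so \eqref{eq:contra} forces $t<1$. Then $\tau=0$, hence $\partial_yV(x)=0$, and $\partial_zV(x)g(x)<0$ because $V$ is a CLF. This contradicts \eqref{eq:contra}.
\end{proof}
\smallskip

\begin{theorem}\label{th:upper}
Under Assumption~\ref{ass}, $\kappa(\VM,\VF)\leq2\nu$. If $m=1$ and $n\geq2$, then $\kappa(\VM,\VF)\leq2n-2$. Both bounds hold with a merging that is convex and smooth away from the origin.
\hfill$\square$
\end{theorem}
\smallskip

\begin{proof}
In view of Proposition~\ref{prop:chain}, we show by induction on $\nu$ that any two regular CLFs $V$ and $V'$ are the ends of a chain of $2\nu$ regular functions. If $\nu=1$, we can impose $\dot x=-x$, so $V$ and $V'$ share a control.

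Let $\nu\geq2$, and let $S_1=V^\flat,S_2,\dots,S_k=(V')^\flat$ be a chain of regular functions for \eqref{eq:red}. Let $L_0$ and $L_k$ be the valleys of $V$ and $V'$. For $0<j<k$, let $L_j$ be a common feedback for $S_j$ and $S_{j+1}$. Thus $L_{j-1}$ and $L_j$ are feedbacks for $S_j$, for all $j\in\{1,\dots,k\}$.

Starting from $U_0\coloneqq V$, Lemma~\ref{lem:step} yields CLFs $U_j=S_j+\eta_jH_j$, $j=1,\dots,k$, such that $U_j$ has valley $L_j$ and shares a control with $U_{j-1}$. The CLFs $U_k$ and $V'$ have the same valley. All their convex combinations have this valley too, and so satisfy \eqref{eq:clf2}. Hence $V,U_1,\dots,U_k,V'$ is a chain of $k+2$ functions, which we make regular by Lemma~\ref{lem:basic}. Taking $k=2\nu-2$ proves the first bound.

If $m=1$, each reduction lowers $n$ by one, and we can start the induction at $n=2$, where $V$ and $V'$ share a control \cite[Th.~1]{GBC14}. For completeness, let $V_t$ be a convex combination of the two, with $\partial_yV_t(z,y)=0$ at a non-zero point of the plane. Euler's identity gives $z\,\partial_zV_t=2V_t>0$. In particular, $z\,g<0$ on the valleys of $V$ and $V'$, by \eqref{eq:clf2}. Since $y$ lies between them, $z\,g(z,y)<0$, and \eqref{eq:clf2} holds for $V_t$. The chain thus has $2+2(n-2)$ members.
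\end{proof}
\smallskip

\begin{remark}
The bound does not depend on the number of constraints, on the shape of the father or on the weights of the mother. It limits only the number of parents. We do not bound the complexity of each additional parent, nor the size of the region where $W=\VM$.
\hfill$\square$
\end{remark}

\section{Application: merging with a high-gain optimal function}\label{sec:fast}
We return to the integrator \eqref{eq:int} and show that Theorem~\ref{th:lower} is exact for quadratic fathers, and exact up to one parent for all fathers. The $k$-th parent takes its first $k$ variables from the father and the remaining ones from the mother.

\subsection{Attaching a fast tail}
Let $T=T^\eps$ be as in \eqref{eq:mother}. Let $T_k(w_k,\dots,w_n)$ be the minimum of $T(w)$ over $w_1,\dots,w_{k-1}$, rescaled so that $w_k^2$ has coefficient $1$. For $k<n$ and $\xi=(w_{k+1},\dots,w_n)$, completing the square gives
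\begin{equation}\label{eq:square}
T_k(w_k,\xi)=(w_k+\ell_k(\xi))^2+\alpha_kT_{k+1}(\xi),
\end{equation}
with $\ell_k$ linear and $\alpha_k>0$. This is the decomposition used in forwarding; compare \cite{BAPH13}.

\smallskip
\begin{lemma}\label{lem:tail}
For $k<n$, the coefficient of $w_n$ in $\ell_k$ is positive. Hence, for the integrator with state $\xi$, the equation $\xi_1+\ell_k(\dot\xi)=0$ determines the input and defines a linear system $\dot\xi=F_k\xi$. Moreover, $\nabla T_{k+1}(\xi)F_k\xi<0$ for all $\xi\neq0$.
\hfill$\square$
\end{lemma}
\smallskip

\begin{proof}
Suppose that $T_k$ is a CLF for the integrator with state $(w_k,\xi)$, as is the case for $k=1$. The first claim is Lemma~\ref{lem:sign} for $T_k$. Given $\xi\neq0$, we can therefore choose $w_k$ such that $\partial T_k/\partial w_n=0$. At this point $\dot T_k<0$ for every input. For the input in the statement, $w_k+\ell_k(\xi)$ has zero derivative, so $\dot T_k=\alpha_k\nabla T_{k+1}(\xi)F_k\xi$. This proves the last claim. In particular, $T_{k+1}$ is a CLF, and we proceed by induction.
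\end{proof}
\smallskip

The data $T_k$, $\ell_k$, $\alpha_k$ and $F_k$ depend continuously on $T$ in the compact set $\mathcal T$. So the constants in the estimates below can be chosen independently of $\eps$.

We call a positive definite parent $U$ on $\R^k$ \emph{normalized} if $U(e_k)=1$. For $k<n$, we write
\begin{equation}\label{eq:zxi}
\begin{aligned}
z&=(x_1,\dots,x_k),\\
\xi&=(x_{k+1},\eps x_{k+2},\dots,\eps^{n-k-1}x_n),
\end{aligned}
\end{equation}
and we extend $U$ to a positive definite parent on $\R^n$ by
\begin{equation}\label{eq:lift}
\widehat U(x)\coloneqq U\big(z+\eps\ell_k(\xi)e_k\big)+\alpha_k\eps^2\,T_{k+1}(\xi).
\end{equation}
For $k=n$, we set $\widehat U\coloneqq U$. For $k=1$, necessarily $U=x_1^2$, and $\widehat U(x)=T_1(D_\eps x)$ is a positive multiple of $V^\eps$.

\smallskip
\begin{lemma}\label{lem:link}
There is $\delta>0$, depending only on $\mathcal T$, with the following property. Let $1\leq k<n$, and let $S(z)$ and $U(z,y)$ be normalized parents on $\R^k$ and $\R^{k+1}$. Suppose that $U$ is a CLF for the $(k+1)$-fold integrator, that its valley $L$ is a feedback for $S$ in the $k$-fold integrator, and that
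\begin{equation}\label{eq:sector}
|\partial_yU(z,y)-2(y-L(z))|\leq\delta\,|y-L(z)|
\end{equation}
for all $(z,y)$. Then, for all small $\eps$, $\widehat S$ and $\widehat U$ are CLFs for \eqref{eq:int} that share a control.
\hfill$\square$
\end{lemma}
\smallskip

\begin{proof}
We use the following fact. If $\Gamma(z,p)$ is continuous and homogeneous of degree two, and $\Gamma(z,0)<0$ for $z\neq0$, then
\begin{equation}\label{eq:fact}
\Gamma(z,p)\leq-c|z|^2+C|p|^2 .
\end{equation}
Indeed, $\Gamma\leq-c|z|^2$ on some cone $|p|\leq c'|z|$, and $|z|\leq|p|/c'$ outside it.

Let $z$ and $\xi$ be as in \eqref{eq:zxi}, let $g(z,y)=(z_2,\dots,z_k,y)$, and set $\theta\coloneqq\xi-L(z)e_1$. Note that $x\neq0$ if and only if $(z,\theta)\neq0$. By Lemma~\ref{lem:tail}, we can choose $u$ such that
\begin{equation}\label{eq:control}
\tfrac{d}{dt}\big(x_k+\eps\ell_k(\xi)\big)=L(z).
\end{equation}
This equation reads $\theta_1+\ell_k(\eps\dot\xi)=0$, where $\eps\dot\xi=(\theta_2,\dots,\theta_{n-k},\eps^{n-k}u)$. Hence
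\[
\eps\dot\xi=F_k\theta,\qquad\dot z=g(z,L(z)+\theta_1).
\]

\emph{Derivative of $\widehat S$.} By \eqref{eq:lift} and \eqref{eq:control}, it equals
\[
\nabla S\big(z+\eps\ell_k(\xi)e_k\big)\,g(z,L(z))+\alpha_k\eps\,\nabla T_{k+1}(\xi)F_k\theta .
\]
We apply \eqref{eq:fact} to the first term, with $p=\eps\ell_k(\xi)$, and Lemma~\ref{lem:tail} to the second, with $\xi=\theta+L(z)e_1$. The derivative is then at most
\[
-c|z|^2+C\eps^2(|z|^2+|\theta|^2)-c\eps|\theta|^2+C\eps|z||\theta|,
\]
which is negative definite for small $\eps$.

\emph{Derivative of $\widehat U$.} Let $\lambda(\xi)\coloneqq\xi_1+\ell_{k+1}(\xi_2,\dots,\xi_{n-k})$ if $k+1<n$, and $\lambda(\xi)\coloneqq\xi_1$ if $k+1=n$. By \eqref{eq:square} and \eqref{eq:lift},
\[
\widehat U=U(z,\lambda(\xi))+\big[T_{k+1}(\xi)-\lambda(\xi)^2\big].
\]
The bracket does not depend on $\xi_1$, so it has the same gradient at $\xi$ and at $\theta$. Also, $\lambda(\xi)=L(z)+\lambda(\theta)$. Hence
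\[
\partial_\xi\widehat U=\nabla T_{k+1}(\theta)+\big(\partial_yU-2\lambda(\theta)\big)\nabla\lambda ,
\]
where $|\partial_yU-2\lambda(\theta)|\leq\delta|\lambda(\theta)|$ by \eqref{eq:sector}. By Lemma~\ref{lem:tail}, we can fix $\delta$, depending only on $\mathcal T$, such that $\partial_\xi\widehat U\,F_k\theta\leq-c|\theta|^2$. The remaining part of the derivative is
\[
\partial_zU\big(z,L(z)+\lambda(\theta)\big)\,g\big(z,L(z)+\theta_1\big).
\]
Since $U$ is a CLF with valley $L$, \eqref{eq:fact} applies to it with $p=(\lambda(\theta),\theta_1)$. So the derivative of $\widehat U$ is at most $-c|z|^2+(C-c/\eps)|\theta|^2$, which is negative definite for small $\eps$.
\end{proof}

\subsection{A merging with $n$ or $n+1$ parents}
\begin{theorem}\label{th:fast}
Let $m=1$ and $n\geq2$. For every father $\VF$, every $Q\succ0$ and all small enough $\eps>0$,
\[
n\leq\kappa(V^\eps,\VF)\leq n+1 .
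\]
If $\VF$ is quadratic, then $\kappa(V^\eps,\VF)=n$ for all small enough $\eps$. The upper bounds hold with a merging that is convex and smooth away from the origin.
\hfill$\square$
\end{theorem}
\smallskip

\begin{proof}
The lower bound is Theorem~\ref{th:lower}. For the upper bounds we build chains, noting that positive factors do not affect control-sharing. Let $S_n$ be the normalized multiple of $\VF$ and, for $k<n$, let $S_k$ be the normalized multiple of $S_{k+1}^\flat$. Then $S_k$ is a regular CLF for the $k$-fold integrator, and the valley of $S_{k+1}$ is a feedback for $S_k$.

If $\VF$ is quadratic, so is each $S_{k+1}$, and the left-hand side of \eqref{eq:sector} vanishes for $U=S_{k+1}$. By Lemma~\ref{lem:link}, for small $\eps$, $\widehat S_1,\dots,\widehat S_n$ is a chain of $n$ functions from a multiple of $V^\eps$ to a multiple of $\VF$.

In general, $S_{k+1}$ may violate \eqref{eq:sector}. We therefore construct normalized CLFs $U_k$ for the $k$-fold integrator, independent of $\eps$, such that $U_k$ shares a control with $S_k$. Let $U_1\coloneqq S_1$. Given $U_k$ with $k<n$, let $L$ be a common feedback for $U_k$ and $S_k$. We apply Lemma~\ref{lem:step} to the $(k+1)$-fold integrator, with $V=S_{k+1}$, $S=S_k$ and the constant $\delta$ of Lemma~\ref{lem:link}, and we set
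\[
U_{k+1}\coloneqq H+S_k/\eta .
\]
This CLF is normalized and shares a control with $S_{k+1}$. Its valley $L$ is a feedback for $U_k$, and $|\partial_y^2H-2|\leq\delta$ gives \eqref{eq:sector}. By Lemma~\ref{lem:link}, $\widehat U_k$ and $\widehat U_{k+1}$ are CLFs that share a control for small $\eps$. Since $\widehat U_n=U_n$ shares a control with $S_n$, the sequence $\widehat U_1,\dots,\widehat U_n,S_n$ is a chain of $n+1$ functions with the same ends as before. Proposition~\ref{prop:chain} concludes the proof in both cases.
\end{proof}
\smallskip

\noindent\emph{Example~\ref{ex} (Cont'd):}
Here $\eps=1/4$, the function $S_2$ is a multiple of $\frac83x_1^2+4x_1x_2+5x_2^2$, and $T_2$ is a multiple of $5w_2^2+4w_2w_3+\frac83w_3^2$. Formula \eqref{eq:lift} gives the third parent
\[
U=5\widehat S_2=x^\top\begin{bmatrix}8/3&2&1/5\\2&5&1/2\\1/5&1/2&1/6\end{bmatrix}x,
\]
and \eqref{eq:control} gives the two control laws
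\begin{align*}
u_{\mathrm F}&=-\tfrac{10}3(x_1+3x_2+3x_3),\\
u_{\mathrm M}&=-\big(\tfrac{96}5x_1+48x_2+12x_3\big).
\end{align*}
Let $s(x)\coloneqq x_1+3x_2+3x_3$ and $w=D_{1/4}x$. Under $u_{\mathrm F}$ and $u_{\mathrm M}$, respectively,
\begin{align*}
\dot V_{\mathrm F}&=-x^\top Qx-\tfrac{17}3s(x)^2,\\
\tfrac14\dot V_{\mathrm M}&=-w^\top Qw-s(w)^2+\tfrac75s(w)\,w_1 ,
\end{align*}
and both forms are negative definite. The leading principal minors of the matrix of $-\dot U/2$ are approximately $0.67$, $1.75$, $1.66$ under $u_{\mathrm F}$, and $3.84$, $16.1$, $9.5$ under $u_{\mathrm M}$. Hence $\VM,U,\VF$ is a chain. Lemma~\ref{lem:ray}, with $x=(1,1,-2)$ and $u=-4$, excludes two parents. Therefore $\kappa(\VM,\VF)=3$.
\hfill$\square$

\section{Conclusion and outlook}
For controllable linear systems with unconstrained input, a regular father and a regular mother can always be merged, provided that a few more parents are allowed. Twice the controllability index is enough. With a single input, a mother of high enough bandwidth needs as many parents as there are states, or at most one more. Thus the possibility of merging two functions in the plane is the first case of a count that grows linearly with the order.

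Three questions remain open. We do not know the exact worst case between $n$ and $2n-2$, nor whether the value $n+1$ in Theorem~\ref{th:fast} occurs. We also have no lower bound for several inputs, where the sign argument of Lemma~\ref{lem:ray} is not available. Input constraints and non-symmetric parents are further natural extensions.

\end{document}
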